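# A Monotonicity Approach for Maximum Flow Problems with Two Factories and a Budget Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of Kuno's theorem that a maximum integral flow from two factories under a budget on production and transportation can be found in pseudo-polynomial time. Arc costs are nonnegative, capacities are integral, and the production cost is a nondecreasing function given by an oracle. We replace Kuno's parametric algorithm by a single walk along the boundary of the set of affordable productions. The proof needs no network flow theory beyond the decomposition of a flow into paths and cycles. It dispenses with the concavity of the production cost and removes a logarithmic factor from both of the original bounds.

**Key words:** Global optimization, reverse convex constraint, maximum flow problem, minimum cost flow problem, saddleback search.

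## 1. Introduction

In this paper, we revisit a maximum flow problem with a nonlinear budget constraint, studied by Kuno [8].

Two factories make the same commodity and ship it to one customer through a network with $n$ nodes and $m$ arcs. The arcs have nonnegative unit costs and integral capacities at most $U$. Production is charged according to a nondecreasing function $f$ of the two outputs. We wish to deliver as many units as a given budget allows. When $f$ is concave, the budget is a reverse convex constraint, and a local optimum need not be global.

For concave nondecreasing $f$, the main theorem of [8] (Theorem 3.7) solves this problem in $O(S(m,n)\,mU\log mU)$ arithmetic operations and $O(mU\log mU)$ evaluations of $f$, where $S(m,n)$ is the time for one shortest path computation. The method is a binary search on the total output. For each trial value, it solves a minimum cost flow problem and then shifts production between the factories in both directions, listing the break points of the transportation cost. Parametric linear programming and the concavity of $f$ show that these points suffice. We know of no simpler proof in the literature.

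Our proof uses the fact that the affordable productions form a staircase in the integer plane, whose boundary can be traversed once, a unit at a time. The ingredients are known. The traversal is the *saddleback search* for sorted tables (see Gries [6] and Bird [2]). Each step is an augmentation of the classical successive shortest path method (see [1, 4, 7]). Treating reverse convex constraints through monotonicity is the viewpoint of Tuy and Luc [11]. Our contribution is to observe that the first two ideas together settle Kuno's problem, with better worst-case bounds and without concavity.

In Section 2, we will state the problem and prove two lemmas on flows with fixed production. Section 3 gives the algorithm and shows that $O(S(m,n)\,mU)$ operations and $O(mU)$ evaluations suffice for every nondecreasing $f$.

## 2. The Problem with Fixed Production

Let $G=(V,E)$ be a directed graph with $V=\{1,\dots,n\}$, $n\ge 3$, and $|E|=m$. Nodes 1 and 2 are the factories and node $n$ is the customer. Arc $(i,j)$ has a real cost $c_{ij}\ge0$ and an integral capacity $0\le u_{ij}\le U$, where $U\ge1$. We write $\mathbf Z_+$ for the nonnegative integers, $e_1,e_2$ for the unit vectors of the plane, and $cx=\sum_{(i,j)\in E}c_{ij}x_{ij}$. Our only assumption on $f:\mathbf Z_+^2\to\mathbf R$ is that

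$$f(z)\le f(y)\quad\text{whenever } z\le y. \tag{2.1}$$

For $y\in\mathbf Z_+^2$, let $D(y)$ be the set of real vectors $x$ with $0\le x\le u$ whose net outflow is $y_1$ at node 1, $y_2$ at node 2, $-y_1-y_2$ at node $n$, and zero elsewhere. Given a budget $b$, the problem, named as in [8], is

$$
(\mathrm P_2)\quad\left|\begin{array}{ll}
\text{maximize}& y_1+y_2\\
\text{subject to}& x\in D(y),\quad y\in\mathbf Z_+^2,\\
& f(y)+cx\le b.
\end{array}\right.
$$

We call $x$ a *cheapest flow for* $y$ if it minimizes $cx$ over $D(y)$. Let $g(y)$ be this minimum, with $g(y)=+\infty$ if $D(y)=\emptyset$. Then $(\mathrm P_2)$ asks for a maximizer of $y_1+y_2$ over the set of affordable productions

$$Y=\{y\in\mathbf Z_+^2\mid f(y)+g(y)\le b\}, \tag{2.2}$$

together with a cheapest flow for it. Every $y\in Y$ satisfies $y_1+y_2\le mU$, since the whole output enters node $n$.

We use the elementary *flow decomposition theorem* [1, Theorem 3.5]: any nonnegative flow on a directed graph is a sum of nonnegative flows along simple directed cycles and simple directed paths, where each path leads from a node of positive net outflow to a node of negative net outflow. The two lemmas below are standard consequences of it and correspond to Lemmas 3.2 and 3.5 of [8]. We prove both in full.

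**Lemma 2.1.** *If $y\in Y$, $z\in\mathbf Z_+^2$ and $z\le y$, then $z\in Y$.*

*Proof:* Decompose a cheapest flow $x$ for $y$. For $k=1,2$, the paths from $k$ to $n$ carry $y_k$ units in total; reduce their flows until they carry $z_k$. This gives $x'\in D(z)$ with $x'\le x$. By $c\ge0$ and (2.1), we have $f(z)+cx'\le f(y)+cx\le b$. □

The *auxiliary network* $\mathcal N(x)$ of a flow $x$ has node set $V$. For each $(i,j)\in E$, it has a forward arc $(i,j)$ of length $c_{ij}$ if $x_{ij}<u_{ij}$, and a backward arc $(j,i)$ of length $-c_{ij}$ if $x_{ij}>0$. Parallel arcs are kept distinct. Sending a unit along a forward arc raises $x_{ij}$ by one, and sending it along a backward arc lowers $x_{ij}$ by one.

**Lemma 2.2.** *Let $x$ be an integral cheapest flow for $y$, and let $y'=y\pm e_k\in\mathbf Z_+^2$. Put $(p,q)=(k,n)$ for the plus sign and $(p,q)=(n,k)$ for the minus sign. Then $\mathcal N(x)$ has no cycle of negative length. If it has no path from $p$ to $q$, then $D(y')=\emptyset$. Otherwise, sending one unit along a shortest simple path from $p$ to $q$ gives an integral cheapest flow for $y'$.*

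*Proof:* Since $x$ and $u$ are integral, sending one unit along a simple path or cycle of $\mathcal N(x)$ preserves the capacity bounds, and it changes the cost by the length of that path or cycle. A cycle gives another member of $D(y)$, so its length is nonnegative. A shortest path from $p$ to $q$, of length $d$ say, gives an integral member of $D(y')$ of cost $cx+d$.

Now take any $x'\in D(y')$. For each $(i,j)\in E$, place $|x'_{ij}-x_{ij}|$ on the forward arc if $x'_{ij}>x_{ij}$, and on the backward arc if $x'_{ij}<x_{ij}$. This is a nonnegative flow of one unit from $p$ to $q$ in $\mathcal N(x)$, of cost $cx'-cx$. It decomposes into cycles and paths from $p$ to $q$, the paths carrying one unit in total. Hence such a path exists, and $cx'-cx\ge d$. □

## 3. The Problem with Variable Production

### 3.1. Algorithm for solving $(\mathrm P_2)$

We maintain a point $y\in Y$ and an integral cheapest flow $x$ for it. By Lemma 2.2, one shortest path computation either finds an integral cheapest flow for a neighbor $y'=y\pm e_k$ or shows that $D(y')$ is empty. At most one evaluation of $f$ then decides whether $y'\in Y$. To *move* to $y'$ means to replace $y$ by $y'$ and $x$ by the new flow. A failed test changes nothing.

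**Algorithm W.**

*Step 0.* If $f(0)>b$, report that $(\mathrm P_2)$ is infeasible and stop. Otherwise, let $x=0$ and $y=0$, and take $(x,y)$ as the incumbent.

*Step 1.* While $y+e_1\in Y$, move to $y+e_1$.

*Step 2.* While $y+e_2\in Y$, move to $y+e_2$. Then make $(x,y)$ the incumbent if $y_1+y_2$ exceeds the incumbent's value.

*Step 3.* If $y_1=0$, output the incumbent and stop. Otherwise, move to $y-e_1$ and return to Step 2. □

Let $S(m,n)\ge m+n$ be the running time of a shortest path algorithm on the auxiliary networks.

**Theorem 3.1.** *Suppose that the arc costs are nonnegative, the capacities are integral, and $f$ satisfies (2.1). Algorithm W either correctly reports infeasibility or returns a globally optimal solution of $(\mathrm P_2)$ with $x$ integral. If the optimal value is $v^*$, it solves at most $4v^*+2$ shortest path problems and evaluates $f$ at most $3v^*+3$ times. In all cases, it takes $O(S(m,n)\,mU)$ arithmetic operations and $O(mU)$ evaluations of $f$.*

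*Proof:* Since $c\ge0$, the zero flow is cheapest for $y=0$. Thus $f(0)>b$ means $0\notin Y$, and then $Y$ is empty by Lemma 2.1. Suppose $f(0)\le b$. The walk stays in the finite set $Y$: Steps 1 and 2 test this, and Lemma 2.1 guarantees it in Step 3.

Step 1 ends at a point $(a,0)$ with $(a+1,0)\notin Y$. Step 2 is then executed once for each of $y_1=a,a-1,\dots,0$. Take any $z\in Y$. Lemma 2.1 gives $z_1\le a$, so one execution of Step 2 ends at a point $y$ with $y_1=z_1$ and $y+e_2\notin Y$. Lemma 2.1 now gives $z_2\le y_2$. The final incumbent therefore has value at least $y_1+y_2\ge z_1+z_2$, and is optimal.

Let $(0,a')$ be the last point of the walk. As $(a,0)$ and $(0,a')$ lie in $Y$, we have $a,a'\le v^*\le mU$. Step 1 makes $a+1$ tests. Since $y_2$ never decreases, Step 2 makes $a'$ successful tests in all, and it makes $a+1$ unsuccessful ones. Step 3 makes $a$ moves. Including Step 0, this amounts to $3a+a'+2$ shortest path problems and at most $2a+a'+3$ evaluations of $f$. The remaining work is $O(m+n)$ per shortest path problem. □

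Theorem 3.1 contains both bounds of [8, Theorem 3.7], with the factor $\log mU$ and the concavity assumption removed. Note that Kuno words his theorem in terms of his own Algorithm C. We have proved that the same problem is solved within his bounds, and have done so by replacing that algorithm. (As printed, Algorithm C needs a small repair to its stopping rule: when the maximum flow value is 1, it examines only the value 0.)

The initial maximum flow, the binary search, the convexity and piecewise affinity of $g$, and the enumeration of break points have all disappeared from the argument. On the other hand, Kuno's procedure can shift many units in one augmentation, so it may be faster on instances with large capacities and few break points.

### 3.2. Computation of shortest paths

Although $\mathcal N(x)$ may have arcs of negative length, Theorem 3.1 also holds when $S(m,n)$ refers to an algorithm for nonnegative lengths only. This follows from the node potentials of Edmonds and Karp [3] and Tomizawa [9].

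We keep numbers $\pi_i$ such that each arc $(i,j)$ of $\mathcal N(x)$, of length $c'_{ij}$, has reduced length $\ell_{ij}=c'_{ij}+\pi_i-\pi_j\ge0$. Initially $\pi=0$ will do. Shortest paths are the same for $\ell$ and $c'$. At a move, let $d_i\in[0,+\infty]$ be the $\ell$-distance from $p$ to $i$, and add $t_i=\min\{d_i,d_q\}$ to $\pi_i$. We have $t_j\le t_i+\ell_{ij}$ on every arc, with equality along the chosen path. Hence the old arcs keep nonnegative reduced lengths. Any new arc reverses an arc of the path, and so has reduced length zero.

We may therefore take $S(m,n)=O(m+n\log n)$, using Dijkstra's algorithm as implemented in [5].

### 3.3. Numerical example

Let $n=4$, and let the arcs $(1,3)$, $(2,3)$, $(3,4)$, $(1,4)$, $(2,4)$ have costs $1,0,1,3,5$, respectively, each with capacity 2. Let $f(y)=\sqrt{y_1}+\sqrt{y_2}$ and $b=11$. The table lists all tests made in Steps 1 and 2, each point being followed by its value of $f+g$.

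| Step | Start | Accepted | Rejected | End |
|---|---|---|---|---|
| 1 | (0,0) | (1,0): 3.00; (2,0): 5.41; (3,0): 8.73 | (4,0): 12.00 | (3,0) |
| 2 | (3,0) | none | (3,1): 11.73 | (3,0) |
| 2 | (2,0) | (2,1): 8.41; (2,2): 10.83 | (2,3): 16.15 | (2,2) |
| 2 | (1,2) | none | (1,3): 12.73 | (1,2) |
| 2 | (0,2) | (0,3): 8.73 | (0,4): 14.00 | (0,3) |

Both moves in the third row use the path $2\to3\to1\to4$, whose middle arc is backward. The algorithm returns $y=(2,2)$, with $x_{14}=x_{23}=x_{34}=2$ and no flow on the other arcs.

## 4. Conclusion

We have shown that, for nonnegative arc costs and integral capacities, the two-factory problem is solved by one traversal of the boundary of $Y$, with $O(mU)$ shortest path computations and evaluations of $f$. The production cost need only be nondecreasing, so fixed charges and other discontinuous tariffs are allowed. Concavity, which is essential to the argument of [8], is not needed for its worst-case bounds. Our bounds remain pseudo-polynomial, and we make no claim of polynomial time.

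For a single factory, monotonicity already yields a polynomial-time algorithm by binary search [8, Theorem 2.3]. For the related problems in which a concave cost is minimized under prescribed demands, see Tuy, Dan and Ghannadan [10] and the references in [8].
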